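\documentclass[10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\LL}{\mathscr{L}}

\title{\LARGE \bf
On a Global Lyapunov Function for the Exponential Stabilization of Spin-$\frac{1}{2}$ Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we give a short proof of the theorem of Liang, Amini and Mason on the almost sure exponential stabilization of a continuously measured spin-$\frac12$ system. As in their work, the feedback is continuous, is bounded by a multiple of the Bures distance to the target eigenstate, is nonzero at the other eigenstate, and admits a local exponential Lyapunov function comparable to that distance. We make this function global by truncating it and adding two explicit terms. Stabilization then follows from a single supermartingale, with no support theorem and no recurrence argument, and it holds in mean as well. Finally, we recover their bounds on the convergence rate, both in general and for their parametrized controller on its whole range of parameters.
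\end{abstract}

\section{Introduction}
The state of a quantum system under continuous observation obeys a stochastic master equation~\cite{belavkin}. For a spin-$\frac12$ system measured along $\sigma_z$, the observation alone drives the state to one of the two eigenstates, chosen at random. The role of feedback is to select one of them.

A globally stabilizing controller was obtained in~\cite{vhsm} through a numerical search for a Lyapunov function, and~\cite{devries} gives an analytic criterion of the same kind. Switching and continuous controllers for higher spins were constructed in~\cite{mvh} and~\cite{tsumura}. In~\cite{lam}, Liang, Amini and Mason proved almost sure \emph{exponential} stabilization of the spin-$\frac12$ system with imperfect measurements. Their main result is a criterion based on a local Lyapunov function, which they apply to a parametrized family of controllers.

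Most of the proof in~\cite{lam} serves to pass from local to global. The support theorem, a uniform lower bound on hitting probabilities and Dynkin's inequality show that every neighborhood of the target is reached. Local stability in probability, two sequences of stopping times, the strong Markov property and the Borel--Cantelli lemma then show that the trajectory eventually stays there. The same scheme underlies the $N$-level results~\cite{lamN,lamR} and the recent tutorial~\cite{review}. Direct proofs by a global exponential Lyapunov function are known for other control structures, in which the measurement signal~\cite{csr1} or an external noise~\cite{csr2} enters the Hamiltonian. These two papers also point out that the estimate of~\cite{lam} is only asymptotic, and~\cite{csr1} discusses why a strict Lyapunov function is hard to find for pure state feedback.

The contribution of this paper is to write down such a function under the hypotheses of~\cite{lam}, which are recalled as (H), (i) and (ii) in Section~\ref{sec-stab}. Let $V$ be the given local Lyapunov function, $1-p$ the fidelity with the target, $x$ the first Bloch coordinate, and $u(\rho^\perp)$ the value of the feedback at the other eigenstate. The function is
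\begin{equation*}
U=\chi(V)+\epsilon\int_0^p e^{-N/(1-s)}ds+\epsilon^2u(\rho^\perp)\,x,
\end{equation*}
where $\chi$ is a concave truncation, $N$ is large and $\epsilon$ is small. The generator of each term takes one line to compute, and the resulting inequality $\LL U\leq-cU$ replaces the whole local-to-global argument described above. The only probabilistic tools left are It\^o's formula and the basic properties of nonnegative supermartingales. The same inequality gives exponential stability in mean, an estimate valid at all times which is not contained in~\cite{lam}.

The ingredients have classical sources. Adding up functions whose derivatives have a triangular sign pattern is the idea of the nested Matrosov theorem~\cite{loria} and of the strict Lyapunov functions of~\cite{mazenc}. The integral term is the scale function of a one-dimensional diffusion. A term linear in $x$ already occurs in the polynomial Lyapunov function of~\cite{devries}, and small perturbations are used to make Lyapunov functions strict for discrete-time quantum systems in~\cite{arm}. The passage from a Lyapunov inequality to a rate is standard~\cite{khasminskii,mao}. What we add is the function $U$.

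The rest of the paper is arranged as follows. Section~\ref{sec-pre} fixes the model and the notions of stability. In Section~\ref{sec-stab}, we construct $U$, deduce the general criterion and apply it to the controller of~\cite{lam}. The appendix shows that the target is not reached in finite time.

\section{Preliminaries}
\label{sec-pre}

\subsection{System description}
Let $W_t$ be a standard Wiener process on a filtered probability space, and let $\mathcal S$ be the set of $2\times2$ density matrices. We study the equation
\begin{equation}
d\rho_t=F(\rho_t)dt+G(\rho_t)dW_t,
\label{SME}
\end{equation}
where
\begin{align*}
F(\rho)&=-\tfrac{i}{2}[\omega_{eg}\sigma_z+u(\rho)\sigma_y,\rho]+\tfrac M4(\sigma_z\rho\sigma_z-\rho),\\
G(\rho)&=\tfrac{\sqrt{\eta M}}{2}\big(\sigma_z\rho+\rho\sigma_z-2\Tr(\sigma_z\rho)\rho\big).
\end{align*}
Here $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices, $\omega_{eg}\in\mathbb R$, $M>0$, $\eta\in[0,1]$, and $u:\mathcal S\to\mathbb R$ is the feedback. We set $k:=\eta M$. Our statements apply to every continuous adapted $\mathcal S$-valued solution with deterministic initial state; see~\cite{mvh} for well-posedness.

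Write $\rho=\frac12(I+x\sigma_x+y\sigma_y+z\sigma_z)$, so that $\mathcal S$ becomes the ball $x^2+y^2+z^2\leq1$ and~\eqref{SME} reads
\begin{equation}
\begin{split}
dx&=\big(uz-\omega_{eg}y-\tfrac M2x\big)dt-\sqrt k\,xz\,dW,\\
dy&=\big(\omega_{eg}x-\tfrac M2y\big)dt-\sqrt k\,yz\,dW,\\
dz&=-ux\,dt+\sqrt k\,(1-z^2)\,dW.
\end{split}
\label{Bloch}
\end{equation}
The target $\bar\rho$ is one of the eigenstates $(0,0,\pm1)$, and $\rho^\perp$ is the other one. The map $\rho\mapsto\sigma_y\rho\sigma_y$, that is $(x,y,z)\mapsto(-x,y,-z)$, exchanges them and preserves~\eqref{Bloch} up to the signs of $\omega_{eg}$ and $W$. Applied to both $\rho$ and $\bar\rho$, it also preserves $\Tr(\rho\bar\rho)$ and $\Tr(i[\sigma_y,\rho]\bar\rho)$. In all proofs we may therefore take $\bar\rho=(0,0,1)$, in which case $\Tr(i[\sigma_y,\rho]\bar\rho)=x$. Put
\begin{equation*}
p:=1-\Tr(\rho\bar\rho)=\frac{1-z}2,\qquad v:=\sqrt p.
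\end{equation*}
Thus $p=0$ only at $\bar\rho$, $p=1$ only at $\rho^\perp$, and
\begin{gather}
x^2+y^2\leq4p(1-p)\leq4v^2,\label{xy}\\
dp=\tfrac12ux\,dt-2\sqrt k\,p(1-p)\,dW.\label{dp}
\end{gather}

\subsection{Stochastic stability}
The Bures distance to the pure state $\bar\rho$ satisfies $d_B(\rho,\bar\rho)^2=2-2\sqrt{1-p}$. Hence
\begin{equation}
v\leq d_B(\rho,\bar\rho)\leq\sqrt2\,v.
\label{Bures}
\end{equation}
We write $B_r:=\{\rho\in\mathcal S:d_B(\rho,\bar\rho)<r\}$ and $\mathcal S_*:=\mathcal S\setminus\{\bar\rho\}$.

\begin{defi}
The state $\bar\rho$ is called
\begin{enumerate}
\item[1.] \emph{exponentially stable in mean}, if there are $A,c>0$ such that, for all $\rho_0\in\mathcal S$ and $t\geq0$,
\begin{equation*}
\mathbb E[d_B(\rho_t,\bar\rho)]\leq A\,d_B(\rho_0,\bar\rho)e^{-ct};
\end{equation*}
\item[2.] \emph{almost surely exponentially stable}, if for all $\rho_0\in\mathcal S$ the Lyapunov exponent
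\begin{equation*}
\Lambda:=\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\bar\rho)
\end{equation*}
is a.s.\ negative, with the convention $\log0=-\infty$.
\end{enumerate}
\end{defi}

\begin{nota}
For a function $V$ of class $C^2$, we write $V_\rho G$ for its derivative along $G$, and $\LL V:=V_\rho F+\frac12V_{\rho\rho}(G,G)$. It\^o's formula is then $dV=\LL V\,dt+V_\rho G\,dW$. For a function of $p$ alone,~\eqref{dp} gives
\begin{equation}
\LL f(p)=\tfrac12ux\,f'(p)+2kp^2(1-p)^2f''(p).
\label{Lf}
\end{equation}
\end{nota}

We use one fact from martingale theory~\cite{revuz}. A nonnegative continuous local supermartingale $X$ with deterministic $X_0$ is a supermartingale, by Fatou's lemma, and so it has an a.s.\ finite limit. In particular,
\begin{equation}
\mathbb E[X_t]\leq X_0\quad\text{and}\quad\sup_{t\geq0}X_t<\infty\ \text{ a.s.}
\label{super}
\end{equation}

\section{Exponential Stabilization by a Global Lyapunov Function}
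\label{sec-stab}

\subsection{Stabilization in mean and almost surely}
We make the following assumption on the feedback.
\begin{enumerate}
\item[(H)] $u$ is continuous on $\mathcal S$, $|u|\leq\Gamma v$ for some $\Gamma>0$, and $u(\rho^\perp)\neq0$.
\end{enumerate}
We also assume that there are $r\in(0,\sqrt2]$, constants $C,C_1,C_2>0$ and a function $V$ of class $C^2$ on $B_r\setminus\{\bar\rho\}$ such that, on this set,
\begin{enumerate}
\item[(i)] $C_1\,d_B(\rho,\bar\rho)\leq V(\rho)\leq C_2\,d_B(\rho,\bar\rho)$,
\item[(ii)] $\LL V\leq-CV$.
\end{enumerate}
These are the hypotheses of the theorem in~\cite[Section~IV-A]{lam}, without the differentiability of $u$, which we do not use.

They force $k>0$. Indeed, if $k=0$, then~\eqref{Bloch} is an ordinary differential equation along which $x^2+y^2+z^2$ is nonincreasing. No mixed state could then converge to $\bar\rho$, whereas (i) and (ii) would make all nearby states do so.

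\begin{lem}
Assume (H), (i) and (ii). There are a function $U$ of class $C^2$ on $\mathcal S_*$ and constants $c,c_1,c_2>0$ such that
\begin{equation*}
c_1v\leq U\leq c_2v\quad\text{and}\quad\LL U\leq-cU\quad\text{on }\mathcal S_*.
\end{equation*}
\label{Global}
\end{lem}

\noindent\emph{Proof:}
We build one function for each of three regions, and then add them up.

\textbf{Step 1: near the target.}
Take a concave nondecreasing $C^2$ function $\chi$ on $[0,\infty)$ which equals the identity near $0$ and is constant on $[C_1r/2,\infty)$. By (i), the function $U_1:=\chi(V)$ is constant on $B_r\setminus B_{r/2}$. Extended by this constant, it is positive and $C^2$ on $\mathcal S_*$. On $B_r\setminus\{\bar\rho\}$,
\begin{equation*}
\LL U_1=\chi'(V)\LL V+\tfrac12\chi''(V)(V_\rho G)^2\leq0,
\end{equation*}
and $\LL U_1=0$ elsewhere. Fix $\delta\in(0,\frac12)$ such that $U_1=V$ for $0<p<2\delta$. By (i), (ii) and~\eqref{Bures}, the ratio $U_1/v$ lies between two positive constants on $\mathcal S_*$, and $\LL U_1\leq-CC_1v$ for $0<p\leq\delta$.

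\textbf{Step 2: between the eigenstates.}
Let $N:=\Gamma/(k\delta)$ and
\begin{equation*}
U_2:=f(p):=\int_0^pe^{-N/(1-s)}ds.
\end{equation*}
The function $f$ is smooth on $[0,1]$, with $0<f'\leq1$ on $[0,1)$, $f'(1)=0$ and $(1-p)^2f''=-Nf'$. By (H) and~\eqref{xy} we have $\frac12ux\leq\Gamma p$, so~\eqref{Lf} gives
\begin{equation*}
\LL U_2=f'(p)\big(\tfrac12ux-2kNp^2\big)\leq\Gamma pf'(p)\,(1-2p/\delta).
\end{equation*}
Thus $0\leq U_2\leq v$ and $\LL U_2\leq\Gamma v$ everywhere, and $\LL U_2\leq-\Gamma pf'(p)$ for $p\geq\delta$.

\textbf{Step 3: near the antipodal eigenstate.}
Let $U_3:=u(\rho^\perp)\,x$. By~\eqref{Bloch},
\begin{equation*}
\LL U_3=u(\rho^\perp)\big(uz-\omega_{eg}y-\tfrac M2x\big).
\end{equation*}
By (H) and~\eqref{xy}, both $U_3/v$ and $\LL U_3/v$ are bounded. The continuous function $\LL U_3$ equals $-u(\rho^\perp)^2<0$ at $\rho^\perp$. It is therefore negative on the compact set $\{p\geq\delta'\}$ for some $\delta'\in(\delta,1)$.

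\textbf{Step 4: the sum.}
By Steps 1--3, there are $a,b>0$ for which the following upper bounds hold:
\begin{equation*}
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
 &0<p\leq\delta&\delta\leq p\leq\delta'&\delta'\leq p\leq1\\ \hline
\LL U_1/v&-a&0&0\\
\LL U_2/v&b&-a&0\\
\LL U_3/v&b&b&-a
\end{array}
\end{equation*}
Set $U:=U_1+\epsilon U_2+\epsilon^2U_3$ with $\epsilon>0$. In the three regions, $\LL U/v$ is at most
\begin{equation*}
-a+b\epsilon+b\epsilon^2,\qquad-a\epsilon+b\epsilon^2,\qquad-a\epsilon^2,
\end{equation*}
respectively. For small $\epsilon$ these three numbers are negative, and $U/v$ lies between two positive constants, because $U_1/v$ does and $U_2/v$, $U_3/v$ are bounded. The lemma follows.\hfill$\square$

\begin{thm}
Assume (H), (i) and (ii). Then $\bar\rho$ is exponentially stable for system~\eqref{SME}, both in mean and almost surely. Moreover, if $K\geq0$ is such that $(V_\rho G/V)^2\geq K$ on $B_r\setminus\{\bar\rho\}$, then for every $\rho_0\in\mathcal S$,
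\begin{equation}
\Lambda\leq-C-\frac K2\qquad\text{a.s.}
\label{rate}
\end{equation}
\label{Main}
\end{thm}

\noindent\emph{Proof:}
By Lemma~\ref{Never} in the appendix, a solution starting at $\bar\rho$ stays there, and any other solution stays in $\mathcal S_*$. Only the second case needs a proof, and there It\^o's formula applies to $C^2$ functions on $\mathcal S_*$.

\textbf{Step 1: stability.}
By Lemma~\ref{Global}, $e^{ct}U(\rho_t)$ is a nonnegative local supermartingale. Hence~\eqref{super} gives
\begin{equation*}
\mathbb E[U(\rho_t)]\leq U(\rho_0)e^{-ct},\qquad\sup_{t\geq0}e^{ct}U(\rho_t)<\infty\ \text{ a.s.}
\end{equation*}
Since $U$ is comparable to $d_B(\cdot,\bar\rho)$, these are the two stability assertions.

\textbf{Step 2: the rate.}
As in~\cite{mao,lam}, we take logarithms. Let $U_1$ be the positive function from the proof of Lemma~\ref{Global}, which equals $V$ near $\bar\rho$, and let $g:=(U_1)_\rho G/U_1$. For $\theta\in(0,1)$, It\^o's formula can be written as
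\begin{equation*}
\log\frac{U_1(\rho_t)}{U_1(\rho_0)}=\int_0^t\Big(\frac{\LL U_1}{U_1}-\frac{1-\theta}2g^2\Big)(\rho_s)\,ds+R_t,
\end{equation*}
where $R_t:=\int_0^tg(\rho_s)dW_s-\frac\theta2\int_0^tg(\rho_s)^2ds$. The process $e^{\theta R_t}$ is a positive local martingale, so $R_t$ is a.s.\ bounded above by~\eqref{super}. By Step~1, $\rho_s\to\bar\rho$ a.s. Along almost every path, the integrand in the display is therefore continuous and eventually at most $-C-(1-\theta)K/2$. Dividing by $t$ and using (i), we get $\Lambda\leq-C-(1-\theta)K/2$ a.s. Letting $\theta\to0$ along a sequence proves~\eqref{rate}.\hfill$\square$

\subsection{The parametrized feedback controller}
We now obtain the theorem of~\cite[Section~IV-B]{lam}, together with stability in mean. The local computation below is the one made there.

\begin{thm}
Let $\gamma\geq0$, $\beta\geq1$, $\lambda\in(0,1)$ and $0<\alpha<\eta M\lambda^2(1-\lambda)^{-\frac{\beta-1}2}$. Under the feedback
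\begin{equation*}
u(\rho)=\alpha\big(1-\Tr(\rho\bar\rho)\big)^{\beta/2}-\gamma\,\Tr(i[\sigma_y,\rho]\bar\rho),
\end{equation*}
the target $\bar\rho$ is exponentially stable for system~\eqref{SME}, both in mean and almost surely. For every $\rho_0\in\mathcal S$,
\begin{equation}
\Lambda\leq-\eta M\lambda^2+\frac\alpha2(1-\lambda)^{\frac{\beta-1}2}\qquad\text{a.s.}
\label{rate2}
\end{equation}
\end{thm}

\noindent\emph{Proof:}
The feedback $u=\alpha v^\beta-\gamma x$ is continuous, $u(\rho^\perp)=\alpha$, and $|u|\leq(\alpha+2\gamma)v$ by~\eqref{xy}. So (H) holds. Take $V=v$, which satisfies (i) by~\eqref{Bures}. Since $ux\leq2\alpha v^{\beta+1}$, formulas~\eqref{Lf} and~\eqref{dp} give
\begin{align*}
\frac{\LL V}V&=\frac{ux}{4p}-\frac k2(1-p)^2\leq\frac\alpha2v^{\beta-1}-\frac k2(1-p)^2,\\
\Big(\frac{V_\rho G}V\Big)^2&=k(1-p)^2.
\end{align*}
For $r^2=2-2\sqrt\lambda$ we have $B_r=\{1-p>\lambda\}$. Theorem~\ref{Main} thus applies with
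\begin{equation*}
C=\tfrac12\big(k\lambda^2-\alpha(1-\lambda)^{\frac{\beta-1}2}\big)>0,\qquad K=k\lambda^2,
\end{equation*}
and~\eqref{rate} becomes~\eqref{rate2}.\hfill$\square$

The condition on $\alpha$ remains true when $\lambda$ increases. Letting $\lambda\to1$ in~\eqref{rate2}, we get $\Lambda\leq-\eta M$ a.s.\ if $\beta>1$, and $\Lambda\leq-\eta M+\alpha/2$ a.s.\ if $\beta=1$.

\section{CONCLUSIONS AND OPEN QUESTIONS}
We have derived the feedback stabilization theorems of~\cite{lam}, with their rates, from one global Lyapunov function. Each of its terms expresses one mechanism: contraction near the target, measurement noise between the eigenstates, and rotation by the feedback at the antipodal eigenstate.

The rate $c$ that we obtain in mean is not optimized and may be much smaller than $C$, so it would be useful to estimate the best one. The construction also uses the fact that the noise in the fidelity vanishes only at the two eigenstates. This fails for $N$-level systems, and we leave open whether further terms can give a similar proof of the results of~\cite{lamN}.

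\appendix

\section{Appendix}
That the target is not reached in finite time is proved in~\cite{lam} by a stopping argument. Here we read it off the usual solution formula for a scalar linear equation.

\begin{lem}
Suppose that $u$ is continuous and $|u|\leq\Gamma v$. Almost surely, $\rho_t=\bar\rho$ for all $t\geq0$ if $\rho_0=\bar\rho$, and $\rho_t\neq\bar\rho$ for all $t\geq0$ otherwise.
\label{Never}
\end{lem}

\noindent\emph{Proof:}
By~\eqref{xy}, $|ux|\leq2\Gamma p$. Hence~\eqref{dp} has the form $dp_t=p_t(\mu_tdt+\nu_tdW_t)$ with bounded progressively measurable coefficients, namely $\nu=-2\sqrt k(1-p)$ and $\mu=ux/(2p)$, where we set $\mu=0$ when $p=0$. Let
\begin{equation*}
E_t:=\exp\Big(\int_0^t\big(\mu_s-\tfrac12\nu_s^2\big)ds+\int_0^t\nu_sdW_s\Big)>0.
\end{equation*}
It\^o's formula gives $d(p_t/E_t)=0$, so $p_t=p_0E_t$.\hfill$\square$

\end{document}
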